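# Hindsight Out of Reach: the Exact Worst-case Exponent of Online Bidding under Two Soft Cost-per-action Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a budget and $k$ cost-per-action (CPA) constraints, a bid formula with $k+1$ parameters is optimal in hindsight, and receding horizon methods tune these parameters from feedback. We study how much any bidder can guarantee in second-price auctions when the market is not i.i.d. Value and actions per unit cost are bounded, and feedback is immediate. The bidder may exceed each CPA target by a factor $1+\varepsilon$, plus a constant allowance. It is compared with the best allocation that meets the targets at all times, whose value is OPT.

With two CPA constraints, the best guarantee is only a power of OPT. In the worst case over the bound on actions per unit cost, the critical exponent is exactly the root in $(0,1)$ of
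$$\theta=\varepsilon(1-\theta)(2-\theta).$$
Larger exponents fail even in a Markov market with a known law, and the usual formula attains every smaller one under an explicit feedback rule. For $k\ge2$ and $\varepsilon<1/8$, the critical exponent is $\Theta(\varepsilon/\log k)$. With one CPA constraint and a large budget, a finite competitive ratio remains possible.

## CCS CONCEPTS

• **Information systems** → **Computational advertising**; • **Theory of computation** → *Online algorithms*.

## KEYWORDS

Bid optimization, cost-per-action constraints, competitive analysis, martingales, feedback control

## 1 INTRODUCTION

Advertisers on e-commerce platforms usually state an objective, a budget and limits on the average cost of actions such as clicks. The platform bids for them, and it has to respect those limits in whatever market the day brings.

### 1.1 Overview

The Advertiser-first method [1] derives a hindsight-optimal bid formula for a budget and $k$ CPA constraints. It re-solves for the parameters on sampled logs and corrects them with a tracking controller. The CPA constraints are soft, and the largest relative violation reported for the method is about 40%.

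The analysis in [1] assumes i.i.d. impressions. Its authors observe that some campaigns are hard to model as a stable process, and they propose prediction as the next step. This raises three questions.

- **(Q1) Adaptiveness.** How much of the hindsight value can feedback secure in a changing market, and can better logs or a better market model remove the loss?
- **(Q2) Tolerance.** How much value does a permitted violation $\varepsilon$ buy?
- **(Q3) Scalability.** The formula covers every $k$, although [1] reports $k\le1$ in practice. Does the online problem also scale?

### 1.2 Preview of Results and Contributions

We assume that value per unit cost lies in $[1,U]$, that normalized actions per unit cost are at most $S$, and that feedback is immediate. A bidder must keep its violation within $\varepsilon$, up to a constant allowance, on every day. The benchmark OPT meets the targets after every auction. Our contributions are as follows.

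- (a) **Two constraints (Theorem 4.4).** Let
$$\theta^*(\varepsilon)=\frac{1+3\varepsilon-\sqrt{1+6\varepsilon+\varepsilon^2}}{2\varepsilon},\tag{1}$$
the root in $(0,1)$ of $\theta=\varepsilon(1-\theta)(2-\theta)$. For every $\theta<\theta^*(\varepsilon)$ and all $U,S$, the formula of [1] with a suitable feedback rule earns $\Omega(\mathrm{OPT}^\theta)-O(1)$. For every $\theta>\theta^*(\varepsilon)$, there is an $S$ for which no bidder does so, even with $U=1$.
- (b) **Many constraints (Theorem 4.4).** For $k\ge2$, $\varepsilon<1/8$ and every $S\ge4$, the critical exponent is $\Theta(\varepsilon/\log k)$, with absolute constants.
- (c) **One constraint (Theorem 5.1).** For $\varepsilon\le1$ and large budgets, the ratio $O(\log(2S/\varepsilon)\log(2U))$ is achievable. This order is optimal for fixed $S\ge2$, small $\varepsilon$ and $U\ge\log_2^2(1/\varepsilon)$.

For example, $\theta^*(0.1)\approx0.16$ and $\theta^*(0.4)\approx0.39$. The second constraint matters because slack in one constraint can be exchanged for slack in the other and back again, so the advantage of foresight compounds. Our hard markets are not i.i.d., so they limit extensions of the theorems in [1] without contradicting them.

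Section 2 states the problem, and Section 3 constructs the hard markets. Section 4 gives the matching bidders, and Section 5 treats one constraint. Sections 6 and 7 discuss earlier work and conclude. All proofs are in Appendix A.

## 2 PROBLEM FORMULATION

### 2.1 Notations

Table 1 lists the main symbols. We write $|\cdot|$ for the $\ell_1$ norm, $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for a unit vector.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $v_t$ | **Value** of impression $t$. |
| $c_t$ | **Cost** of winning it, scaled so that $0<c_t\le1$. |
| $a_t$ | **Action vector** in $\mathbb R_+^k$. Entry $j$ is the amount of action $j$ times its CPA target. |
| $b_t,\ x_t$ | **Bid** and **result**. Here $x_t=1$ if $b_t\ge c_t$, and $x_t=0$ otherwise. |
| $B,\ z_t$ | **Budget** and **spend** before auction $t$. |
| $\varepsilon,\ A$ | **Tolerance**, $\varepsilon>0$, and additive **allowance**. |

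As in the linear program and experiments of [1], costs and actions are counted by their expected amounts per impression. A per-click bid is $b_t$ divided by the click-through rate. In these units, the formula of [1, Theorem 4.3] is
$$b_t=\frac{v_t+\beta\cdot a_t}{\alpha+|\beta|},\qquad \alpha\ge0,\ \beta\in\mathbb R_+^k.\tag{2}$$

### 2.2 Problem of Interest

A **day** is a finite sequence of impressions satisfying
$$c_t\le v_t\le Uc_t,\qquad a_{t,j}\le Sc_t,$$
where $U,S\ge1$ are known. The bidder sees $(v_t,a_t)$, bids, and learns $c_t$ if it wins. It does not know when the day ends. Its value is $\mathrm{ALG}=\sum_tv_tx_t$.

A bidder is **$(\varepsilon,A)$-safe** if on every day
$$\sum_tc_tx_t\le B,\qquad \sum_tc_tx_t\le(1+\varepsilon)\sum_ta_{t,j}x_t+A\quad(j=1,\dots,k).\tag{3}$$
Apart from the allowance, this bounds the violation measure $V_C$ of [1] by $\varepsilon$. Our bidders are deterministic. Our impossibility results also cover randomized bidders, with $x_t$ read as the probability of winning over the bidder's own coins.

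The benchmark is
$$\mathrm{OPT}=\max\Big\{\sum_tv_ty_t:\ 0\le y_t\le1,\ \sum_tc_ty_t\le B,\ \sum_{i\le t}y_i(a_i-c_i\mathbf 1)\ge0\ \ \forall t\Big\}.\tag{4}$$
The hindsight program of [1] checks the targets only at the end of the day. Its value is at least OPT, so our impossibility results hold against it too.

No positive exponent is possible against that larger value. Show $n$ impressions with $v=c=1$ and $a=(2,0)$, and then $n$ with $a=(0,2)$. With $B=2n$, the end-of-day optimum is $2n$. A safe bidder buys at most $A$ from the first group, since the day could end there, and hence at most $(3+2\varepsilon)A$ in total.

Call $\theta\in(0,1]$ **attainable** for $(k,\varepsilon,S)$ if, for each $U$, there are constants $A,K$ with the following property. For every $B$, some $(\varepsilon,A)$-safe bidder has
$$\mathrm{OPT}^\theta\le K(1+\mathrm{ALG})\quad\text{on every day.}$$
Any exponent below an attainable one is attainable. Let $\theta_k(\varepsilon,S)$ be the supremum of the attainable exponents.

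## 3 STRUCTURE OF HARD MARKETS

### 3.1 Fair Markets

Fix $\varepsilon'>\varepsilon$. An **$\varepsilon'$-fair market** is a random day with $v_t=c_t=1$ and the following form.

- It opens with one impression with $a=2\cdot\mathbf 1$.
- A fixed number of rounds follows. Round $r$ shows a possibly empty batch of bounded size, determined by the market history $\mathcal F_r$.
- There is an $(\mathcal F_r)$-martingale $\mu_r$ in the probability simplex such that $(1+\varepsilon')\,\mu_r\cdot a\le1$ for every impression of round $r$.

We take $B$ large enough to buy everything.

**Lemma 3.1.** *In an $\varepsilon'$-fair market, every $(\varepsilon,A)$-safe bidder has*
$$\mathbb E[\mathrm{ALG}]\le1+(A+1+2\varepsilon)\frac{1+\varepsilon'}{\varepsilon'-\varepsilon}.$$
*This holds even if it knows the law of the market, observes $\mathcal F_r$ and may buy fractions of impressions.*

The proof is in Section A.1. To exclude an exponent $\theta$, it now suffices to make $\mathbb E[\mathrm{OPT}^\theta]$ arbitrarily large with $\varepsilon'$ and $S$ fixed. Logs of independent past days cannot help in such a market, since the bidder already knows the law.

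### 3.2 Alternating Sales

Let $k=2$, and let $m$ and $d=\varepsilon'm$ be integers. In state $(j,i)$, with $j\in\{1,2\}$ and $1\le i<m$, the market shows a batch with $a=(m/i)\mathbf e_j$. In other words, action $j$ is on sale at price $i/m$. The next state is
$$(j,\,i-1)\ \text{ with probability }\frac d{d+1},\qquad(3-j,\,m-i)\ \text{ with probability }\frac1{d+1}.\tag{5}$$
The market closes when $i=0$. Thus one price falls for a random time, after which the other action goes on sale at the complementary price.

**Theorem 3.2.** *For every $\varepsilon>0$ and $\theta\in(\theta^*(\varepsilon),1)$, there is an $S$ such that $\theta$ is not attainable for $(2,\varepsilon,S)$. The failure occurs at $U=1$.*

The proof is in Section A.2. The benchmark buys at the last price of each sale, and its growth is measured by an integral operator with a quadratic eigenfunction.

### 3.3 Many Constraints

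With more constraints, the market can run about $\log_2k$ price walks before it risks closing.

**Theorem 3.3.** *If $k\ge2$, $\varepsilon<1/8$ and $S\ge4$, then $\theta_k(\varepsilon,S)\le100\,\varepsilon/\lfloor\log_2k\rfloor$.*

The construction and proof are in Section A.3.

## 4 SLACK-FEEDBACK BIDDING MECHANISM

### 4.1 Bidding from the Slack

The bidder's state is its slack vector
$$q_t=A\mathbf 1+\sum_{i<t}x_i\big((1+\varepsilon)a_i-c_i\mathbf 1\big).$$
It depends only on the spend and the received actions. A **price map** $\lambda:(0,\infty)^k\to(0,\infty)^k$ converts it into weights $\pi(q)=\lambda(q)/|\lambda(q)|$.

**Algorithm 1** Slack-feedback bidding

1. **Input:** a working tolerance $\varepsilon_0\in(0,\varepsilon)$, a price map $\lambda$ and an allowance $A$.
2. **Initialization:** $\kappa=(\varepsilon-\varepsilon_0)/((1+\varepsilon)(U+1))$ and $q_1=A\mathbf 1$.
3. **At auction $t$:** if $B-z_t<1$, stop. Otherwise bid $b_t=\kappa v_t+\pi(q_t)\cdot a_t$.
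4. Update the slack and spend, and return to Step 3.

This is formula (2) with $\alpha=0$ and $\beta=\pi(q_t)/\kappa$. It uses no log and solves no linear program.

**Lemma 4.1.** *Let $\theta\in(0,1)$ and $\lambda_t=\lambda(q_t)$. Suppose that, for every budget and day, Algorithm 1 satisfies:*

*(i) $q_t$ is positive, and every coordinate of $\lambda_t$ is nonincreasing in $t$;*

*(ii) $K_0^{-1}\le|\lambda_t|(1+z_t)^{1/\theta}\le K_0$ for a fixed constant $K_0$.*

*Then it is $(\varepsilon,A)$-safe, and $\mathrm{OPT}^\theta\le K(1+\mathrm{ALG})$ with $K$ independent of the budget and day.*

The proof, in Section A.4, uses $\lambda_t$ as multipliers for (4).

### 4.2 Price Maps

**Two constraints.** Put $\theta=\theta^*(\varepsilon_0)$ and $\omega=\theta(2-\theta)/(2(1-\theta)^2)$. For $W\in(0,\infty)^2$, define
$$\Psi_j(W)=|W|^\theta\,w_j(w_j+\omega),\qquad w_j=W_j/|W|.\tag{6}$$
The ratio $\Psi_1/\Psi_2$ increases from $0$ to $\infty$ with $w_1$, and $\Psi$ is homogeneous of degree $\theta$. Hence $\Psi$ is a bijection of the open quadrant. Set $\lambda_j(q)=1/W_j$, where $W=\Psi^{-1}(q)$.

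Then $\pi_j=w_{3-j}$, so the whole feedback rule is
$$\frac{\pi_2(\pi_2+\omega)}{\pi_1(\pi_1+\omega)}=\frac{q_1}{q_2},\qquad\pi_1+\pi_2=1,$$
where $q_1,q_2$ here denote the two coordinates of the current slack.

**Lemma 4.2.** *If $A$ is large enough in terms of $\varepsilon,\varepsilon_0,U,S$, this map satisfies (i) and (ii) with $\theta=\theta^*(\varepsilon_0)$.*

**Many constraints.** For $k\ge2$, put $p=1+\ln k$ and
$$\Phi(q)=\Big(\sum_jq_j^{1-p}\Big)^{-1/(p-1)},\qquad\lambda_j(q)=q_j^{-p}\,\Phi(q)^{-pe/\varepsilon_0}.\tag{7}$$

**Lemma 4.3.** *If $A$ is large enough in terms of $k,\varepsilon,\varepsilon_0,U,S$, this map satisfies (i) and (ii) with $\theta=\varepsilon_0/(p(e+\varepsilon_0))$.*

Both lemmas are proved in Section A.5. Letting $\varepsilon_0\uparrow\varepsilon$ and combining them with Lemma 4.1 and Theorems 3.2 and 3.3 gives the main result.

**Theorem 4.4.** *For every $\varepsilon>0$,*
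$$\inf_{S\ge1}\theta_2(\varepsilon,S)=\theta^*(\varepsilon).$$
*For $k\ge2$, $\varepsilon<1/8$ and $S\ge4$,*
$$\frac{\varepsilon}{3(1+\ln k)}\le\theta_k(\varepsilon,S)\le\frac{100\,\varepsilon}{\lfloor\log_2k\rfloor}.$$

Since $\theta^*(\varepsilon)<1$, no finite tolerance gives a finite competitive ratio for every $S$. Moreover, replacing (2) by a richer class of bidding functions cannot improve the worst-case exponent for two constraints.

## 5 A SINGLE CPA CONSTRAINT

Let $k=1$ and $\varepsilon\le1$. Slack can no longer be multiplied by repeated exchange. The bidder must still decide when to spend budget on slack and when to spend slack on value, and each decision costs a logarithm.

Define
$$\Lambda=16+4\ln(S/\varepsilon),\qquad H=3+\log_2U,\qquad\sigma_t=\varepsilon e^{\Lambda z_t/B},$$
$$s_t=(1+\varepsilon)a_t-c_t,\qquad n_t=\sigma_tc_t-s_t.$$
Here $\sigma_t$ is the price of budget in units of slack, and $n_t$ is the net cost of an impression in those units. Write $n_t^\pm=\max(\pm n_t,0)$.

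The **levels** are the powers of two in $[1/(2+2e^\Lambda),\,4U/\varepsilon]$. There are $M=O(\Lambda+\log U)$ of them. Level $\ell$ is **active** at auction $t$ if $1\le\ell\sigma_t\le4U$, so at most $H$ levels are active at once.

**Algorithm 2** Bidding with one CPA constraint

1. **Initialization:** give each level an account with balance zero.
2. **At auction $t$:** let $\beta_t$ be the minimum of $4U/\sigma_t$ and all levels with nonnegative balance.
3. Bid $b_t=(v_t+\beta_t(1+\varepsilon)a_t)/(\beta_t\sigma_t+\beta_t)$. This wins exactly when $v_t\ge\beta_tn_t$.
4. **After a win:** credit $\sigma_tc_t/(4H)$ to each active account and $n_t^-/M$ to every account. If $\beta_t<4U/\sigma_t$, charge $n_t^+$ to account $\beta_t$.

The bid is (2) with $\alpha=\beta_t\sigma_t$ and the target multiplied by $1+\varepsilon$.

**Theorem 5.1.** *(a) If $B\ge8\Lambda M$, Algorithm 2 is $(\varepsilon,2M)$-safe and*
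$$\mathrm{OPT}\le(1+16\Lambda H+8\Lambda+2M)\,\mathrm{ALG}.$$

*(b) Let $S\ge2$, $\varepsilon\le1/4$, $I=\lfloor\log_2(1/\varepsilon)\rfloor-1$, and let $B\ge4A/\varepsilon$ be a positive integer. If an $(\varepsilon,A)$-safe bidder has $\mathrm{OPT}\le\rho\,\mathrm{ALG}$ on every day, then*
$$\rho\ge I\big(\lfloor\log_2U\rfloor-\lceil\log_2I\rceil\big)/36.$$

The proof is in Section A.6. For fixed $S\ge2$, $\varepsilon\le2^{-8}$ and $U\ge\log_2^2(1/\varepsilon)$, both bounds have order $\log(1/\varepsilon)\log U$.

## 6 RELATED WORKS

**Optimization- and learning-based works:** Formulas of type (2) appear in Aggarwal *et al.* [2] and Yang *et al.* [3], before [1]. Feng *et al.* [4] obtain $\tilde O(\sqrt T)$ regret for a budget and one return-on-spend constraint over $T$ i.i.d. auctions. For adversarial inputs, Castiglioni *et al.* [5] obtain a competitive ratio determined by a feasibility margin. They need a strictly feasible policy in every round, or sufficiently often. Our fair markets have no such policy, and our bidders do not need one. See also [6] for allocation with general constraints.

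**Competitive analysis:** With only a budget and small bids, Zhou *et al.* [7] obtain the optimal ratio $1+\ln U$. Theorem 5.1 quantifies the cost of adding a CPA constraint. Its exponential price follows [7, 8], and grouping by powers of two is standard. The choice $p\approx\ln k$ in (7) is familiar from online load balancing.

**Trading-based works:** These are the closest to our main theorem. It is known from two-way trading that the advantage of foresight compounds over price swings [9, 10]. Azar *et al.* [11] show that a $1+\varepsilon$ price advantage gives a logarithmic ratio for bundle trading with inventory limits. Their trader has no cash constraint, whereas our purchases must be financed by slack earned earlier. Theorem 4.4 shows that the same advantage then yields only a power of the optimum, and identifies that power. We know of no earlier determination of this exponent.

Lemma 3.1 adapts the martingale pricing argument for markets with transaction costs [12]. Quoting prices from reserves, with depth that grows through trading, is an idea from automated market making [13].

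## 7 CONCLUSION

In the model of Section 2, a soft CPA constraint costs a logarithmic factor, while a second one can reduce the guarantee to a power of the optimum. The formula of [1] attains every exponent below the critical value (1), and knowledge of the market's law does not raise that value. These are worst-case statements with unoptimized constants, so they do not predict performance on typical traffic. The exact exponent remains open for $k\ge3$, for a fixed $S$, and under delayed billing.

## A PROOFS

### A.1 Proof of Lemma 3.1

The opening impression adds at most $1$ to the value and $1+2\varepsilon$ to each slack. Average the CPA inequalities in (3) with the weights $\mu_R$ of the last round. Summing over the other impressions,
$$0\le A+1+2\varepsilon+\sum_tx_t\big((1+\varepsilon)\mu_R\cdot a_t-1\big).$$
For an impression of round $r$, both $x_t$ and $a_t$ are $\mathcal F_r$-measurable. In expectation we may therefore replace $\mu_R$ by $\mu_r$. The bracket is then at most $-(\varepsilon'-\varepsilon)/(1+\varepsilon')$, which gives the bound. ∎

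### A.2 Proof of Theorem 3.2

Choose a rational $\varepsilon'>\varepsilon$ with $\varphi:=\theta^*(\varepsilon')<\theta$. The integer $m$ is chosen below, and $S=m$. Start the chain (5) at $(1,m-1)$ and number the sales from $0$. Stop after the first batch of sale $n$, unless the market closes earlier. Each batch has $m^n$ impressions, and any unused rounds are empty.

**Fairness.** In state $(j,i)$, including $i=0$, give coordinate $j$ the weight $i/(m+d)$. After a switch, that coordinate has weight $(i+d)/(m+d)$. Since
$$\frac{d(i-1)+(i+d)}{d+1}=i,$$
the weights form a martingale, which we stop when the day ends. Also $(1+\varepsilon')\mu\cdot a=1$ in every round with an offer.

**The benchmark.** Let sale $r$ start at price $u_r$ and end with a switch at price $y_r$, so that $u_{r+1}=1-y_r$. The opening impression gives slack $Z_0=1$ in both constraints.

Suppose the constraint whose action is not on sale has slack at least $Z_r$. The benchmark spends $Z_r$ at price $y_r$. This is feasible throughout, and it adds
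$$Z_{r+1}=Z_r(1-y_r)/y_r$$
to the other slack. As $Z_r\le m^r$, the batches suffice. If sale $n$ is reached, the benchmark can spend $Z_n$ on it, so $\mathrm{OPT}\ge Z_n$.

Put $X_r=Z_r/u_r$. Then $X_{r+1}=X_ru_r/y_r$.

**The eigenfunction.** For $0<\vartheta<1$ and $0<u\le1$, define
$$(\mathcal K_\vartheta f)(u)=\frac1{\varepsilon'}\int_0^ue^{-(u-y)/\varepsilon'}\Big(\frac uy\Big)^\vartheta f(1-y)\,dy.$$
Let $h=\varphi/(2(1-\varphi))$ and $g(u)=u(1+h-u)$. The equation $\varphi=\varepsilon'(1-\varphi)(2-\varphi)$ gives
$$\varepsilon'(2-\varphi)=2h,\qquad\varepsilon'(1-\varphi)(1+h)=h.$$
Hence $F(u)=u^{-\varphi}g(u)$ satisfies $F(0)=0$ and
$$\varepsilon'F'(u)+F(u)=u^{-\varphi}\big(h+(1-h)u-u^2\big)=u^{-\varphi}g(1-u).$$
Integrating this equation yields $\mathcal K_\varphi g=g$.

The substitution $y=u\xi$ gives
$$\frac{(\mathcal K_\vartheta g)(u)}u=\frac1{\varepsilon'}\int_0^1e^{-u(1-\xi)/\varepsilon'}\xi^{-\vartheta}g(1-u\xi)\,d\xi.$$
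The right side is continuous and positive for $u\in[0,1]$, and strictly increasing in $\vartheta$. By compactness, there is a $\gamma>0$ with $\mathcal K_\theta g\ge(1+3\gamma)g$.

**Discretization.** Let $0<\eta<1/2$ and $f=g\cdot1_{[\eta,1]}$. For $u\ge\eta$, restrict the integral defining $\mathcal K_\theta g$ to $y\in[\eta^2,1-\eta]$.

The part below $\eta^2$ is $O(u^\theta\eta^{2(1-\theta)})=O(u\eta^{1-\theta})$. The part above $1-\eta$ is $O(u\eta)$, because it is empty unless $u>1/2$. Since $g(u)\ge hu$, we can fix $\eta$ so that the restricted integral is at least $(1+2\gamma)g(u)$ for all $u\ge\eta$.

A sale starting at $u$ ends with a switch at a positive grid price $y\le u$ with probability
$$\frac1{d+1}\Big(\frac d{d+1}\Big)^{m(u-y)}=\frac{1+o(1)}{\varepsilon'm}\,e^{-(u-y)/\varepsilon'},$$
uniformly as $m\to\infty$. The restricted integrand is bounded and Lipschitz uniformly in $u$, so its Riemann sums converge uniformly. Also $g\ge h\eta$ on $[\eta,1]$. We can therefore fix a large $m$, with $\varepsilon'm$ an integer, such that
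$$\mathbb E\big[(u_r/y_r)^\theta f(u_{r+1})\,\big|\,u_r\big]\ge(1+\gamma)f(u_r).$$
Here a closed market contributes zero, and the inequality is trivial for $u_r<\eta$.

Iterating gives $\mathbb E[X_n^\theta f(u_n)]\ge(1+\gamma)^nX_0^\theta f(u_0)$, where $f(u_0)>0$. Moreover,
$$X_n^\theta f(u_n)\le(1+h)Z_n^\theta\le(1+h)\,\mathrm{OPT}^\theta.$$
Thus $\mathbb E[\mathrm{OPT}^\theta]\to\infty$ as $n\to\infty$, while Lemma 3.1 keeps $\mathbb E[\mathrm{ALG}]$ bounded. ∎

### A.3 Proof of Theorem 3.3

Let $L=\lfloor\log_2k\rfloor$ and $\theta=100\varepsilon/L$. We may assume $\theta<1$. Index $2^L$ constraints by $\{0,1\}^L$. Any remaining constraints copy one of these and get weight zero. Let $N$ be the largest integer with $\varepsilon':=1/(8N)>\varepsilon$. Then $N\ge1$ and $N\ge1/(16\varepsilon)$.

**The market.** The day consists of epochs. An epoch starts with $\xi_1=\dots=\xi_L=1/2$. For $l=1,\dots,L$ in turn, $\xi_l$ takes independent fair steps of size $1/(2N)$ until it reaches $0$ or $1$. The number $\tau$ of steps in an epoch has mean $LN^2$.

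Let $\nu$ be the product of the Bernoulli$(\xi_l)$ laws, let $\nu_0$ be uniform, and put $\mu=(\nu_0+\nu)/2$. At the end of an epoch, toss a fair coin. Either $\mu$ jumps to $\nu_0$ and a new epoch starts, or $\mu$ jumps to $\nu$ and the market closes. Since $\nu$ is affine in each $\xi_l$, the process $\mu$ is a martingale.

Immediately before and after each step of $\xi_l$, offer two batches with
$$a=\frac{\mathbf 1_J}{(1+\varepsilon')\mu(J)},$$
one for each of the two sets $J$ obtained by fixing bit $l$. We have $\mu(J)\ge1/4$, so $a\le4\cdot\mathbf 1$. Each step changes $\mu(J)$ by $\pm2\varepsilon'$.

**The benchmark.** Suppose every slack is at least $Z$. Before a step, buy $Z$ units of action on the set whose weight is about to rise. After the step, buy $Z$ units on its complement. The total cost is
$$Z(1+\varepsilon')(1-2\varepsilon')\le Z(1-\varepsilon').$$
No slack becomes negative, and every slack ends at least $(1+\varepsilon')Z$. Starting from $Z=1$, the spend on step $r$ alone shows that $\mathrm{OPT}\ge\frac34(1+\varepsilon')^r$ if that step occurs.

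By Jensen's inequality and $\ln(1+\varepsilon')\ge1/(9N)$,
$$\tfrac12\,\mathbb E\big[(1+\varepsilon')^{\theta\tau}\big]\ge\tfrac12e^{\theta LN/9}\ge\tfrac12e^{100/144}>1.$$
The epochs are independent. If $\tau_{\rm tot}$ is the total number of steps before closing, it follows that $\mathbb E[(1+\varepsilon')^{\theta\tau_{\rm tot}}]=\infty$.

Cut the day after $n$ steps and use batches of size $2^n$. This is a fair market, and monotone convergence gives $\mathbb E[\mathrm{OPT}^\theta]\to\infty$. Lemma 3.1 excludes $\theta$. ∎

### A.4 Proof of Lemma 4.1

Safety follows from $q_t>0$ and the stopping rule. If the bidder stops, then $\mathrm{OPT}\le UB\le U(1+\mathrm{ALG})$, which suffices.

Otherwise, let $y$ solve (4), and put $Q_t=\sum_{i\le t}y_i(a_i-c_i\mathbf 1)\ge0$. On a day of length $T$, summation by parts and (i) give
$$\sum_ty_t\lambda_t\cdot(a_t-c_t\mathbf 1)=\lambda_T\cdot Q_T+\sum_{t<T}(\lambda_t-\lambda_{t+1})\cdot Q_t\ge0.$$
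Now $\lambda_t\cdot(a_t-c_t\mathbf 1)=|\lambda_t|(b_t-c_t-\kappa v_t)$, and $b_t<c_t$ on lost auctions. Therefore
$$\kappa\sum_ty_t|\lambda_t|v_t\le\sum_ty_t|\lambda_t|(b_t-c_t)\le(\kappa U+S)\sum_tx_t|\lambda_t|c_t.$$

By (ii) and $c_t\le1$, the last sum is at most $K_02^{1/\theta}\int_0^\infty(1+z)^{-1/\theta}dz$, which is finite because $\theta<1$. Since $z_t\le\mathrm{ALG}$, the left side is at least $\kappa K_0^{-1}(1+\mathrm{ALG})^{-1/\theta}\,\mathrm{OPT}$. Rearranging proves the lemma. ∎

### A.5 Proofs of Lemmas 4.2 and 4.3

A win moves the slack along a segment $q+\xi s$, $0\le\xi\le1$, where
$$s=(1+\varepsilon_0)\bar a-c\mathbf 1,\qquad\bar a=\frac{1+\varepsilon}{1+\varepsilon_0}\,a.$$
The entries of $s$ are bounded independently of $A$. Winning implies $\pi(q)\cdot a\ge(1-\kappa U)c$. By the choice of $\kappa$,
$$|\pi-\pi(q)|\le\kappa/S\quad\Longrightarrow\quad\pi\cdot\bar a\ge c.\tag{8}$$
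Below, subscripts denote coordinates and a dot denotes $d/d\xi$.

**Lemma 4.2.** From $\varepsilon_0=\theta/((1-\theta)(2-\theta))$ and the definition of $\omega$,
$$(1+\varepsilon_0)(2-\theta)=2(1-\theta)(1+\omega),\qquad(1+\varepsilon_0)(1-\theta)\omega=\theta(1+\omega).$$
Differentiating (6) gives
$$\frac{\partial\Psi_{3-j}}{\partial W_j}=-|W|^{\theta-1}\pi_j\big[(2-\theta)\pi_j+(1-\theta)\omega\big],$$
$$\frac{\partial\Psi_j}{\partial W_j}=|W|^{\theta-1}\big[\theta(1+\omega)+(1-\theta)(2+\omega)\pi_j-(2-\theta)\pi_j^2\big].$$
By the two identities, these combine into
$$\frac{\partial\Psi}{\partial W_j}=D_j\big((1+\varepsilon_0)\mathbf e_j-\pi_j\mathbf 1\big),\qquad D_j=|W|^{\theta-1}\big[(2-\theta)\pi_j+(1-\theta)\omega\big].$$
The Jacobian determinant is $D_1D_2\varepsilon_0(1+\varepsilon_0)>0$, so $\Psi^{-1}$ is smooth. We also have
$$s=\sum_{j=1}^2\Big(\bar a_j+\frac{\pi\cdot\bar a-c}{\varepsilon_0}\Big)\big((1+\varepsilon_0)\mathbf e_j-\pi_j\mathbf 1\big).$$
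Wherever $\pi\cdot\bar a\ge c$, it follows that $\dot W_j\ge\bar a_j/D_j$. Since $D_j\le(2+\omega)W_j^{\theta-1}$,
$$\frac{d}{d\xi}W_j^\theta\ge\frac{\theta\,\bar a_j}{2+\omega}\ge0.\tag{9}$$

We show by induction over wins that (9) holds on every segment. By (6),
$$(\tfrac12+\omega)|W|^\theta\le|q|\le(1+\omega)|W|^\theta,$$
with equality on the left at the initial state. As $W$ has not decreased, each segment starts with $|q|\ge2A$.

The map from $w_1$ to $q_1/|q|$ extends to a homeomorphism of $[0,1]$. Hence $\pi$ is a uniformly continuous function of $q/|q|$. For large $A$, (8) and (9) therefore hold for as long as the segment stays in the open quadrant. On that part, $W$ is nondecreasing and $|W|^\theta\le2|q|$ is bounded. So $W$ and $q=\Psi(W)$ stay in compact subsets of the open quadrant, and the segment cannot reach its boundary. This proves (i).

For (ii), let $z$ be the spend so far. Then
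$$|\lambda|\ge1/|W|\ge(2|q|)^{-1/\theta},\qquad|q|\le2A+2(1+\varepsilon)Sz,$$
which gives the lower bound. Since $q_j>0$, the received amount of action $j$ is at least $(z-A)^+/(1+\varepsilon)$. Together with (9) and the positive initial value of $W_j$, this makes each $W_j^\theta$ at least a constant multiple of $1+z$. The upper bound on $|\lambda|=1/W_1+1/W_2$ follows. ∎

**Lemma 4.3.** Write $F=\sum_jq_j^{1-p}$ and $G=\sum_jq_j^{-p}$. Since $k^{1/(p-1)}=e$,
$$\Phi\le\min_jq_j\le e\Phi,\qquad\Phi(A\mathbf 1)=A/e.$$
Hölder's inequality gives $F\le k^{1/p}G^{(p-1)/p}$, and hence $\Phi G/F\ge1/e$. Also $\nabla\Phi=(\Phi G/F)\pi$.

Wherever $\pi\cdot\bar a\ge c$, we have $\pi\cdot s\ge\varepsilon_0c$. Using $s_j\ge-c$,
$$\dot\Phi\ge\frac{\varepsilon_0c}e,\qquad\frac d{d\xi}\ln\lambda_j\le\frac{pc}{q_j}-\frac{pe}{\varepsilon_0}\cdot\frac{\varepsilon_0c}{e\Phi}\le0.\tag{10}$$
Inductively, each segment starts with $\min_jq_j\ge\Phi\ge A/e$. For large $A$, every coordinate changes by a factor close to one along it. Thus the segment stays positive, and (8) and (10) hold throughout. This proves (i).

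For (ii), note that $|\lambda|=G\Phi^{-pe/\varepsilon_0}$ and $1/\theta=p+pe/\varepsilon_0$. The claim follows from
$$(e\Phi)^{-p}\le G\le k\Phi^{-p},\qquad(A+\varepsilon_0z)/e\le\Phi\le A+(1+\varepsilon)Sz.\qquad∎$$

### A.6 Proof of Theorem 5.1

**Part (a): safety.** Put $P_t=\sum_{i<t}x_i\sigma_ic_i$ and $G_t=\sum_{i<t}x_in_i^-$. Since $e^u-1\le2u$ on $[0,1]$,
$$B(\sigma_t-\varepsilon)\le2\Lambda P_t.\tag{11}$$

An account is charged only when its balance is nonnegative, and $n_i\le(1+\sigma_i)c_i$. Every balance is therefore at least $-(1+\sigma_t)$. Total credits are at most $P_t/4+G_t$. An uncharged win has $\beta_i=4U/\sigma_i$, and so $n_i^+\le\sigma_ic_i/4$. Consequently,
$$\sum_{i<t}x_in_i^+\le P_t/2+G_t+M(1+\sigma_t).$$
Using (11) and $B\ge8\Lambda M$,
$$\sum_{i<t}x_is_i=P_t+G_t-\sum_{i<t}x_in_i^+\ge P_t/2-M(1+\sigma_t)\ge P_t/4-2M.$$
This proves the CPA condition.

If $z_t\le B$, the same inequality and $s_i\le2Sc_i$ give $P_t\le9SB$. By (11), $\sigma_t\le19\Lambda S$. Since $\ln(19\Lambda)\le4+\Lambda/4$ for $\Lambda\ge16$,
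$$z_t\le(B/\Lambda)\ln(19\Lambda S/\varepsilon)\le B/2.$$
Hence $z_{t+1}\le B$, and the budget holds by induction.

**Part (a): value.** Let $y$ solve (4). Then $\sum_{i\le t}y_is_i\ge\varepsilon\sum_{i\le t}y_ic_i$, and so $\sum_{i\le t}y_in_i\le(\sigma_t-\varepsilon)B$. Every impression with $n_i\le0$ is won. For a lost auction $t$, (11) therefore gives
$$\sum_{i\le t}y_in_i^+\le2\Lambda P_t+G_t.\tag{12}$$

A lost auction has $1/(1+\sigma_t)\le v_t/n_t<\beta_t\le4U/\sigma_t$. Assign it to the level $\ell$ with $\ell\le v_t/n_t<2\ell$. Let $D_\ell$ be the total charge to account $\ell$, and put
$$R_\ell=\sum_{i:\ \ell\sigma_i<1}x_i\sigma_ic_i.$$

Let $t$ be the last lost auction assigned to $\ell$. Since $\ell<\beta_t$, the account is negative at that time, so its charges exceed its credits. At earlier times $\ell\sigma_i<4U$, so it was inactive only when $\ell\sigma_i<1$. It follows that
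$$P_t\le4HD_\ell+R_\ell,\qquad G_t\le MD_\ell.$$
By (12), the benchmark's value from lost auctions assigned to $\ell$ is at most
$$2\ell(2\Lambda P_t+G_t)\le(16\Lambda H+2M)\,\ell D_\ell+4\Lambda\,\ell R_\ell.$$

The winning rule gives $\sum_\ell\ell D_\ell\le\mathrm{ALG}$. A geometric sum gives $\sum_\ell\ell R_\ell\le2\sum_ix_ic_i\le2\,\mathrm{ALG}$. Won auctions contribute at most ALG to the benchmark. Adding these bounds proves (a).

**Part (b).** Put $L=\lfloor\log_2U\rfloor$ and $l_0=\lceil\log_2I\rceil$. We may assume $L>l_0$. For $1\le i\le I$, let $\eta_i=2^{-i}\ge2\varepsilon$. All blocks below contain $B$ impressions of unit cost.

Day $(i,l)$ first shows supply blocks with $(v,a)=(1,1+\eta_{i'})$ for $i'=I,I-1,\dots,i$. It then shows value blocks with $(v,a)=(2^{l'},1-\eta_i)$ for $l'=1,\dots,l$, where $l\le L$. Buying half of the last supply block and half of the last value block gives $\mathrm{OPT}\ge2^{l-1}B$.

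Let $X_i$ and $Y_{i,l}$ be the bidder's expected purchases from the respective blocks. They do not depend on later blocks. Put $Y_i=\sum_{l\le L}Y_{i,l}$. Since $\sum_iX_i\le B$, competitiveness implies
$$B+\sum_{l'\le l}2^{l'}Y_{i,l'}\ge2^{l-1}B/\rho.$$
Multiply by $2^{-l}$ and sum over $l_0<l\le L$ to obtain
$$B/I+2Y_i\ge(L-l_0)B/(2\rho).\tag{13}$$

An impression from supply block $i'$ adds at most $2\eta_{i'}$ to the bidder's slack. A value impression on day $(i,L)$ removes at least $\eta_i/2$. Safety therefore gives
$$Y_i\le4\sum_{i'\ge i}2^{i-i'}X_{i'}+2^{i+1}A.$$
Thus $\sum_iY_i\le8B+2A/\varepsilon$. Summing (13) over $i$ yields
$$I(L-l_0)B/(2\rho)\le17B+4A/\varepsilon\le18B,$$
which proves (b). ∎
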